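\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\mR{\mathbb R}
\def\mF{\mathcal F}
\def\mA{\mathcal A}
\def\mP{\mathcal P}
\def\mH{\mathcal H}
\def\mK{\mathcal K}
\def\mN{\mathcal N}
\def\wh{\widehat}
\def\Raux{R_{\rm aux}}
\def\aco{\operatorname{aco}}
\def\rank{\operatorname{rank}}
\def\I{{\rm I}}
\def\II{{\rm II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Auxiliary Learning without Modelling the Auxiliary Tasks:\\
Oracle Inequalities and Minimax Risk under a Low-Rank Structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
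When a primary task and $K$ auxiliary tasks share their covariates, an oracle can combine
the labels into an unbiased label whose noise variance $h$ is far below the primary
variance $\sigma^2$. We ask how much of this gain is attainable outside the linear model.
The regression functions are assumed to have joint rank at most $d$. The auxiliary ones are
otherwise arbitrary, and may be impossible to learn. For a fixed design with $N$ points and
Gaussian noise with known covariance, we prove two results. First, for every learning
algorithm there is an estimator that matches its oracle-trained risk at a slightly inflated
noise level, with leading constant one and a remainder of order $\sigma^2d+hK+hd\log N$.
Second, for every star-shaped class with single-task minimax risk $R(v)$ at noise variance
$v$, and for $2\le d\le K$, the minimax risk of auxiliary learning is
$\min[R(\sigma^2),\inf_{v\ge h}\{R(v)+h^2K/v\}]$, up to universal constants and an additive
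term $\sigma^2d$. We then treat random designs and sub-Gaussian noise with unknown
covariance, for classes with sub-Gaussian increments and $K$ below a small multiple of $N$.
The estimators are not computationally efficient.
\end{quotation}

\section{INTRODUCTION}

Subjects are often expensive to collect, while further labels for a subject already in the
sample are cheap. Auxiliary learning uses such labels to improve a single primary task. In
practice the primary task is fitted by a flexible method, and the weights of the auxiliary
tasks are learned from the data \citep{navon}. One would like to know how large the
improvement can be, and what it costs to learn the weights.

\citet{yan} gave this question a clean statistical form. In their model, all $K+1$ tasks
are linear regressions on the same $p$ covariates, and the coefficient matrix has rank $d$.
Among the combinations of the tasks that are unbiased for the primary one, an oracle weight
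$w^*$ has the smallest noise variance $\mP(w^*)$. They estimate $w^*$ from the matrix of
least squares estimators. The resulting feasible estimator is close to the oracle when the
spectra are well conditioned, $K/p\to0$, and $p/N\to0$. They leave more general models open.
The oracle itself does not depend on linearity, because any method can be trained on the
weighted label. The feasible estimator does, because it begins by fitting every auxiliary
task.

Related theory falls into two streams. The first studies shared representations from a
general class \citep{maurer,tjj,du,zhang}. There each task has its own covariates, and the
bounds grow with the complexity of a class that contains the whole representation. The
second stream obtains sharp rates for a shared subspace whose signal strength is bounded
below. It covers matrix denoising \citep{caizhang}, its structured versions \citep{clm}, and
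linear or single-index tasks \citep{niu,cck}. Task weighting has also been analysed recently
in linear models and networks \citep{liu} and in teacher--student models \citep{milanesio}.
In these works the signal of all tasks is modelled and estimated.

In this work we do not estimate the auxiliary tasks. We keep the shared covariates and the
rank condition, and allow the auxiliary regression functions to be otherwise arbitrary. Let
$\sigma^2$ be the primary noise variance and suppose $\mP(w^*)\le h$. We obtain three
results. The first two concern a fixed design, Gaussian noise with known covariance, and
total squared error.

First, the oracle can be matched for \textbf{every learner} (Theorem \ref{thm1}). The learner
is used as a black box. The leading constant is one, the noise variance is inflated by a
factor $1+\eta$, and for fixed $\eta$ the remainder is of order $\sigma^2d+hK+hd\log N$.
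Thus the $K$ weights are paid for at the oracle noise level $h$, and only $d$ parameters are
paid for at the level $\sigma^2$.

Second, we determine the minimax risk for \textbf{every star-shaped class} and all
$2\le d\le K$ (Theorem \ref{thm2}). If $R(v)$ is the single-task minimax risk at noise
variance $v$, the answer is
\begin{equation}\label{psi}
\Psi=\min\Big[R(\sigma^2),\ \inf_{v\ge h}\Big\{R(v)+\frac{h^2K}{v}\Big\}\Big],
\end{equation}
up to universal constants and an additive term $\sigma^2d$. That term is also necessary when
the class contains a $d$-dimensional ball of radius $\sigma\sqrt d$. No eigenvalue condition
is used, and no logarithm is lost.

Third, we remove the Gaussian assumption and the knowledge of the covariance (Theorem
\ref{thm3}). This needs a random design, sub-Gaussian noise, a class with sub-Gaussian
increments, and $K$ below a small multiple of $N$. For a black-box learner, $K$ is multiplied
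by a logarithm, both in this condition and in the remainder.

All the upper bounds rest on one device. Choosing among $J$ candidate predictors requires up
to $J^2$ comparisons, and with primary labels alone its worst-case cost is
$\sigma^2\log J$ \citep{tsybakov}. We use the auxiliary labels to find at most $5^d$
comparisons that stand in for all the others. Only these are evaluated on the primary labels.
The remaining tools are borrowed. Pairwise tests and local entropy go back to \citet{lecam}
and \citet{birge}, and the successive localization follows \citet{neykov} and
\citet{prasadan}. Splitting Gaussian data by added noise appears in \citet{nemirovski}.
Lower bounds that average over the task loadings appear in \citet{caizhang} and \citet{clm}.

Section 2 constructs the estimators and states the theorems. Section 3 works out examples,
including logistic regression. Section 4 discusses what remains open. The proofs of the
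theorems are in the appendices.

\section{THE ESTIMATION THEORY}

\subsection{The Model Setup}

For subject $1\le i\le N$ and task $0\le k\le K$, let
$Y_i^{(k)}=g_k(X_i)+\varepsilon_i^{(k)}$. Task $0$ is the primary task. Until Section 2.4 the
covariates are fixed. With $q=K+1$, the model reads
\[
Y=G+E\in\mR^{N\times q},
\]
and the target is the first column $f=Ge_1$. The loss is $\|\wh f-f\|^2$, where $\|\cdot\|$
is the Euclidean norm. Division by $N$ gives the usual mean squared error. Let $\Sigma$ be
the covariance of a row of $E$, and put $\sigma^2=e_1^\top\Sigma e_1$. As in \citet{yan},
define
\[
\mathbb W=\{w\in\mR^q:Gw=f\},\qquad \mP(w)=w^\top\Sigma w,\qquad
w^*=\arg\min_{w\in\mathbb W}\mP(w).
\]
Write $\mP^*=\mP(w^*)\le\sigma^2$. The oracle label $Yw^*$ has mean $f$ and noise variance
$\mP^*$. We use the following conditions.

\begin{itemize}
\item[(C1)] {\sc (Gaussian Noise)} The rows of $E$ are independent $\mN(0,\Sigma)$ vectors,
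and $\Sigma$ is known and positive definite.
\item[(C2)] {\sc (Task Structure)} We have $\rank(G)\le d$ and $\mP^*\le h$, where $d\ge1$
and $0<h\le\sigma^2$.
\end{itemize}

\noindent
The letters $c$ and $C$ denote positive constants, which are universal unless stated
otherwise. We write $\aco(T)$ for the convex hull of $T\cup(-T)\cup\{0\}$.

\medskip\noindent
{\bf Remark 1.} If $\Sigma=\sigma^2I_q$, then $\mP^*/\sigma^2$ is the leverage of the primary
task, that is, the squared length of the projection of $e_1$ on the row space of $G$. The
$q$ leverages sum to $\rank(G)$. For a typical task one can therefore take $h$ of order
$\sigma^2d/K$.

\medskip\noindent
{\bf Remark 2.} Under (C1) the data can be split into independent copies. Take shares
$\pi_l>0$ with $\sum_l\pi_l=1$. Draw independent Gaussian noise matrices $E_l$ with row
covariance $\Sigma/\pi_l$, and put $Y_l=Y+E_l-\bar E$ with $\bar E=\sum_l\pi_lE_l$. The matrix
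$\bar E$ has the law of $E$ and is independent of $(E_l-\bar E)_l$. Hence $(Y_l)_l$ has the
law of $(G+E_l)_l$. In a copy with share $\pi$, both $\sigma^2$ and $\mP^*$ are divided by
$\pi$. By Jensen's inequality, averaging an estimator over such randomization does not
increase its risk.

\subsection{A Core-Set Selector}

Suppose we have distinct candidates $f_1,\dots,f_J\in\mR^N$, and two independent matrices
$Y'$ and $Y''$ with the law of $Y$. Let $y''=Y''e_1$. The comparison of $f_j$ with $f_k$
depends on $f$ only through $\ip{u_{jk}}{f}$, where $u_{jk}=(f_k-f_j)/\|f_k-f_j\|$. Let $T$
be the set of these directions. Fix $t\ge1$ and put $H=\log J+t$. The selector has two steps.

{\sc Step 1.} For a large constant $C_0$, define
\[
\wh Q(x)=\|\Sigma^{-1/2}Y'^\top x\|^2-q\|x\|^2,\qquad \lambda=C_0(H+\sqrt{qH}).
\]
A small value of $\wh Q(x)$ indicates that $x$ is nearly orthogonal to all tasks. Call
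$T_0\subset T$ a \emph{core set} if every $u\in T$ has a substitute $\bar u\in2\aco(T_0)$
with
\begin{equation}\label{sub}
\wh Q(u-\bar u)\le\lambda .
\end{equation}
The set $T$ itself is a core set. Choose a core set of the smallest size, together with its
substitutes.

{\sc Step 2.} Estimate $\ip{u}{f-z}$ by $\wh r(u,z)=\ip{\bar u}{y''}-\ip{u}{z}$. Put
$S_{jj}=0$ and
\begin{equation}\label{tour}
S_{jk}=\wh r(u_{jk},f_j)+\wh r(u_{jk},f_k),\qquad
\wh\jmath=\arg\min_j\max_kS_{jk}.
\end{equation}

\begin{proposition}\label{prop1}
Assume (C1) and (C2), with any $q\ge1$. For every $t'>0$, with probability at least
$1-2e^{-t}-e^{-t'}$,
\[
\|f_{\wh\jmath}-f\|\le\min_j\|f_j-f\|+C\big\{\sigma^2(d+t')+h(H+\sqrt{qH})\big\}^{1/2}.
\]
\end{proposition}

\noindent
The proof is in Appendix A. The selector uses neither $d$ nor $h$. The size of the list enters
the bound only through terms multiplied by $h$.

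\subsection{Oracle Inequality and Minimax Risk}

A \emph{learner} is any measurable map $\mA:\mR^N\to\mR^N$ from labels to fitted values. It
may depend on the covariates in any way. Its risk at noise variance $v$ is
\[
r_{\mA}(f,v)=\mathbb E\|\mA(f+\sqrt v\,\xi)-f\|^2,\qquad \xi\sim\mN(0,I_N).
\]
In particular, the oracle $\mA(Yw^*)$ has risk $r_\mA(f,\mP^*)$.

\begin{theorem}\label{thm1}
Assume (C1), $N\ge2$, and $K\ge1$. For every learner $\mA$ and every $\eta\in(0,1]$, there is
an estimator $\wh f$, depending on $(\mA,\Sigma,d,h,\eta)$, such that for all $G$ satisfying
(C2),
\[
\big(\mathbb E\|\wh f-f\|^2\big)^{1/2}\le r_\mA\big(f,(1+\eta)h\big)^{1/2}
+C\left\{\frac{\sigma^2d+hK\log(2/\eta)+hd\log N}{\eta}\right\}^{1/2}.
\]
\end{theorem}

\noindent
The proof is in Appendix B.1. The estimator trains $\mA$ on many randomly weighted labels and
applies the selector to the fits. The bound holds at each $f$ separately, so any adaptivity of
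$\mA$ is inherited, up to the remainder. When $h$ is of order $\sigma^2d/K$ and
$K\ge d\log N$, the whole remainder is of order $\sigma^2d$ for fixed $\eta$.

We next consider the best possible risk. A set $\mF\subset\mR^N$ is \emph{star-shaped} if it
has a point that is joined to every other point by a segment inside $\mF$. Convex sets and
cones are examples. Define
\[
R(v)=\inf_{\mA}\sup_{f\in\mF}r_\mA(f,v),\qquad
\Raux=\inf_{\wh f}\sup_G\mathbb E\|\wh f-Ge_1\|^2,
\]
where $G$ ranges over all matrices that satisfy (C2) and $Ge_1\in\mF$. The other columns of
$G$ need not belong to $\mF$.

\begin{theorem}\label{thm2}
Assume (C1), $2\le d\le K$, and $0<h\le\sigma^2$. For every star-shaped $\mF$, with $\Psi$ as
in \eqref{psi},
\[
c\,\Psi\le\Raux\le\min\big\{R(\sigma^2),\ C(\Psi+\sigma^2d)\big\}.
\]
If $\mF$ contains a Euclidean ball of dimension $k\le d$ and radius $\rho$, then also
$\Raux\ge c\min(\rho^2,\sigma^2k)$.
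\end{theorem}

\noindent
The proof is in Appendix B.2. To interpret the formula, call $p_h=R(h)/h$ the effective
dimension of the primary task. If $K\le p_h$, then $\Psi$ is of the order of the oracle risk
$R(h)$. If $K>p_h$, the relevant noise variance is the solution $v>h$ of $vR(v)=h^2K$, capped
at $\sigma^2$. When $K$ is negligible relative to $p_h$ and the rank is small, the oracle
risk is attained with its exact constant.

\begin{corollary}\label{cor1}
Assume (C1), $N\ge2$, $K\ge1$, and $0<h\le\sigma^2$. Along any sequence of star-shaped classes
and parameters with $\sigma^2d+hK+hd\log N=o\{R(h)\}$, we have $\Raux/R(h)\to1$.
\end{corollary}

\noindent
In the linear model $p_h=p$. The condition $K/p\to0$ of \citet{yan} thus has the counterpart
$K/p_h\to0$ in every star-shaped model.

\subsection{Unknown Noise Distribution}

Now let $(X_i,Y_i)$ be independent copies of $(X,Y)$, with $Y\in\mR^q$. Write
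$g(X)=\mathbb E(Y|X)$, $f=g_0$, $\varepsilon=Y-g(X)$, and
$\Sigma=\operatorname{cov}(\varepsilon)$. Define $w^*$ and $\mP^*$ as before, using
$\mathbb W=\{w:w^\top g(X)=f(X)\text{ a.s.}\}$. Errors are measured in the $L^2$ norm
$\|\cdot\|_P$ of the law of $X$. In this subsection, constants may depend on the number $L$ in
the following conditions.

\begin{itemize}
\item[(C3)] {\sc (Rank and Noise)} The vector $g(X)$ lies in a fixed subspace of dimension at
most $d$. The matrix $\Sigma$ is positive definite, and
$\mathbb E\{\exp(w^\top\varepsilon)|X\}\le\exp\{L^2\mP(w)\}$ for all $w$.
\item[(C4)] {\sc (Sub-Gaussian Increments)} The function $f$ belongs to a class $\mF$ in
which $\|f'(X)-f''(X)\|_{\psi_2}\le L\|f'-f''\|_P$ for all $f',f''\in\mF$.
\end{itemize}

\noindent
Condition (C3) allows discrete and heteroscedastic labels, and does not restrict the condition
number of $\Sigma$. Condition (C4) concerns the primary task only. It holds, for instance, for
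the linear functions of a Gaussian vector of any dimension.

Take candidates $f_1,\dots,f_J\in\mF$ and two groups of $n$ observations. Let
$\ip{\cdot}{\cdot}_\I$ and $\ip{\cdot}{\cdot}_\II$ be the averages of products over the two
groups. Put $H=\log J+t$ and $\kappa=\{(q+H)/n\}^{1/2}$. We modify the selector in three
places. The directions are $u_{jk}=(f_k-f_j)/\|f_k-f_j\|_\I$, and we set $S_{jk}=0$ if the
denominator vanishes. Requirement \eqref{sub} is replaced by a self-normalized one in the
spirit of \citet{ar}:
\begin{equation}\label{sub2}
|\ip{u-\bar u}{w^\top Y}_\I|\le C_0\kappa\min_j\|w^\top Y-f_j\|_\I
\quad\text{for all }w\in\mR^q.
\end{equation}
Finally, $\wh r(u,z)=\ip{\bar u}{Y^{(0)}-z}_\II-\ip{u-\bar u}{z}_\I$. This rule uses none of
$\Sigma$, $d$, and $\mP^*$.

\begin{theorem}\label{thm3}
Assume (C3), (C4), $t\ge1$, and $\kappa\le c$. With probability at least $1-Ce^{-t}$,
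\[
\|f_{\wh\jmath}-f\|_P\le(1+C\kappa)\min_j\|f_j-f\|_P+C\Delta,\qquad
\Delta^2=\frac{\sigma^2(d+t)+\mP^*(q+H)}{n}.
\]
\end{theorem}

\noindent
To apply this to a learner, use the other $N-2n$ observations $(X_{\rm tr},Y_{\rm tr})$ for
training. Let $\bar\sigma\ge\sigma$ be a known bound, and choose a small jitter level
$\nu\in(0,\bar\sigma]$, for example $\bar\sigma/N$. For a measurable learner $\mA$ with values
in $\mF$, define the oracle $\wh f_{\rm or}=\mA(X_{\rm tr},Y_{\rm tr}w^*+\nu\xi)$, where $\xi$
is an independent standard Gaussian vector.

\begin{corollary}\label{cor2}
Assume (C3), (C4), and $t\ge1$. Define $\kappa$ and $\Delta$ with
$H=q\log(3N^2\bar\sigma/\nu)+t$, and assume $\kappa\le c$. There is a randomized estimator
$\wh f$, which uses none of $\Sigma$, $d$, and $\mP^*$, such that for every $x\ge0$,
\[
\mathbb P\big\{\|\wh f-f\|_P>(1+C\kappa)x+C\Delta\big\}
\le\mathbb P\big(\|\wh f_{\rm or}-f\|_P>x\big)+Ce^{-t}+2/N .
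\]
\end{corollary}

\noindent
Both statements are proved in Appendix B.3.

\section{EXAMPLES}

Examples 1 and 2 are under the assumptions of Theorem \ref{thm2}.

\subsection{Example 1: Linear, Sparse, and Network Models}

If $\mF$ is a $p$-dimensional subspace, then $R(v)=pv$, and Theorem \ref{thm2} gives
\begin{equation}\label{lin}
\Raux\asymp\min\big\{\sigma^2p,\ \sigma^2d+h(p+\sqrt{pK})\big\}.
\end{equation}
For any cone, scaling gives $R(v)=vR(1)$. Hence \eqref{lin} holds with $p$ replaced by $R(1)$
whenever the cone contains a $d$-dimensional subspace. The fitted values of a network with a
fixed architecture and an unconstrained linear output layer form a cone. So do the $s$-sparse
linear predictors. For the latter, $R(1)\asymp s\log(ep/s)$ under the usual sparse eigenvalue
conditions \citep{rwy}. For $d\le s$ this settles the sparse case, in which $p$ may exceed $N$
and the auxiliary tasks may be dense or nonlinear.

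Formula \eqref{lin} separates two costs of a large collection of tasks. Each unit of rank costs
$\sigma^2$, and the number of tasks costs $h\sqrt{pK}$. It also shows that the terms
$\sigma^2d$ and $hK$ in Theorem \ref{thm1} cannot be reduced in order. To see this, let $\mA$
be least squares, let $h/\sigma^2$ be small, and let $K\le N$ be large. Take $p=d$ for the
first term, and take $p$ to be a small multiple of $K$ for the second.

\subsection{Example 2: Smooth Functions}

Let $\mF=\{\sqrt N\sum_{j\le N}\theta_j\varphi_j:\sum_jj^{2\alpha}\theta_j^2\le1\}$, where
$(\varphi_j)$ is an orthonormal basis. Let $\sigma=1$ and $h\ge N^{-2\alpha}$. For
$h\le v\le1$, the classical rate is $R(v)/N\asymp(v/N)^{2\alpha/(2\alpha+1)}$. The class
contains a $k$-dimensional ball of radius $\sqrt Nk^{-\alpha}$ for each $k\le N$. Therefore,
with constants depending on $\alpha$,
\[
\frac{\Raux}{N}\asymp\min\left\{N^{-\frac{2\alpha}{2\alpha+1}},\
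\frac dN+\Big(\frac hN\Big)^{\frac{2\alpha}{2\alpha+1}}
+\Big(\frac{h\sqrt K}{N}\Big)^{\frac{4\alpha}{4\alpha+1}}\right\}.
\]
For fixed $d$ and $h\asymp1/K$, the parametric rate $1/N$ is reached once $K$ is of order
$N^{1/(2\alpha)}$. No smoothness is required of the auxiliary tasks.

\subsection{An Extension: Logistic Regression}

In the logistic experiment of \citet{yan}, the low-rank structure is in the logits. With
bounded logits this reduces to (C3). Suppose that, given $X$, the labels are independent
Bernoulli variables with means $\phi\{\theta_k(X)\}$, where $\phi$ is the logistic function.
Suppose that $|\theta_k|\le\tau$, that the $\theta_k$ span a space of dimension $r_0$, and that
$K\le N$ with $N$ large. Constants may now depend on $\tau$.

Since $\phi$ is analytic near $[-\tau,\tau]$, a polynomial $\tilde\phi$ of degree at most
$C\log N$ approximates it there within $N^{-5}$. The vector
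$\tilde g=(\tilde\phi(\theta_k))_k$ is a polynomial in $r_0$ functions. It therefore takes
values in a subspace of dimension $d\le(C\log N)^{r_0}$. Let $\Pi$ be the projection on this
subspace, and let $\ell=\|\Pi e_1\|^2$. Because
$c\le\tilde g_0=\ip{\Pi e_1}{\tilde g}\le\sqrt{\ell q}$, we have $\ell\ge c/q$. The vector
\[
\bar g=\tilde g+(f-\tilde g_0)\,\Pi e_1/\ell
\]
lies in the same subspace, has primary coordinate $f$, and is within $CN^{-4}$ of $g$ in each
coordinate. Labels with means $\bar g$ can thus be coupled to agree with all the observed
labels, except with probability $C/N$. They satisfy (C3) with $L\le C$, and the weight
$\Pi e_1$ shows that their oracle variance is at most $\ell$.

Now let $\theta_0(x)=x^\top\beta$, where $\beta\in\mR^p$ is $s$-sparse and
$\|\beta\|_1\le\tau$. Assume $\|X\|_\infty\le1$, $\|X\|_{\psi_2}\le C$, and
$\lambda_{\min}\{\mathbb E(XX^\top)\}\ge c$. Then (C4) holds, because $\phi'$ is bounded above
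and below on $[-\tau,\tau]$. Take the candidates from a $1/N$-net of the parameter set, so
that $\log J\le Cs\log(pN)$. If $K+s\log(pN)+t\le cN$, Theorem \ref{thm3} gives
\[
\|\wh\beta-\beta\|^2\le C\,\frac{d+t+\ell\{K+s\log(pN)\}}{N}
\]
with probability at least $1-Ce^{-t}-C/N$. At least $90\%$ of the tasks have leverage at most
$10d/K$. If the primary task is among them and $K\ge s\log(pN)$, the bound is $C(d+t)/N$. For
fixed $r_0$ this is the one-parameter rate, up to a power of $\log N$.

\section{CONCLUDING REMARKS}

The gain from an optimally weighted label is not special to least squares. Under a rank
condition and Gaussian noise with known covariance, it is available to every learner at an
explicit additive cost, and formula \eqref{psi} describes how it degrades when the tasks are
too numerous. The auxiliary tasks never have to be fitted.

Three questions remain. First, the estimators search over exponentially large lists, and we do
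not know which classes admit efficient versions. Second, for an unknown covariance we need (C4)
and $K\le cN$, and we have not determined the minimax risk. Third, the term $\sigma^2d$ in
Theorem \ref{thm2} is shown to be necessary only for classes that contain a suitable ball, and
the term $hd\log N$ in Theorem \ref{thm1} may be removable.

\appendix
\section{PROOF OF PROPOSITION \ref{prop1}}

We use whitened coordinates. Put $M=G\Sigma^{-1/2}$ and $b=\Sigma^{1/2}e_1$. Let $\Pi$ be the
projection on the row space of $M$, and put $a=\Pi b$. Since $a$ is the shortest solution of
$Ma=f$,
\begin{equation}\label{white}
f=Mb=Ma,\qquad \|b\|=\sigma,\qquad \|a\|^2=\mP^*\le h .
\end{equation}
Write $Z=Y'\Sigma^{-1/2}=M+W$, where $W$ has independent standard Gaussian entries. Let $V$
and $V_\perp$ be orthonormal bases of the row space and its complement, of dimensions
$d_0\le d$ and $q-d_0$.

{\sc Step 1 (Two events).} We use the matrix deviation inequality
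(\citealp{liaw}; \citealp[Section 9.1]{vershynin}). For a $k\times N$ standard Gaussian matrix
$A$, a bounded set $\mathcal D$, and $t\ge1$, it states that with probability at least
$1-e^{-t}$,
\[
\sup_{x\in\mathcal D}\big|\|Ax\|-\sqrt k\|x\|\big|
\le C\Big(\mathbb E\sup_{x\in\mathcal D}|\ip{\xi}{x}|+\sqrt t\sup_{x\in\mathcal D}\|x\|\Big),
\qquad \xi\sim\mN(0,I_N).
\]
Take $\mathcal D=3\aco(T)$, which contains every possible $u-\bar u$. As $|T|\le J^2$, the
right side is at most $C\sqrt H$. Apply the inequality to $A=V_\perp^\top W^\top$ and use
$MV_\perp=0$. For $C_0$ large enough, we obtain
\begin{equation}\label{ev1}
\big|\wh Q(x)-\|V^\top Z^\top x\|^2+d_0\|x\|^2\big|\le\lambda
\quad\text{for all }x\in\mathcal D .
\end{equation}
A union bound over $T$ gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{ev2}
|\ip{x}{Wa}|\le C\sqrt{hH}\quad\text{for all }x\in\mathcal D .
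\end{equation}
Both events depend only on $Y'$. Assume that they hold.

{\sc Step 2 (The core set is small).} Apply Lemma \ref{lem1} to the points
$V^\top Z^\top u\in\mR^{d_0}$ with $u\in T$. It gives a subset of $T$ of size at most $5^d$,
and substitutes with $V^\top Z^\top(u-\bar u)=0$. By \eqref{ev1} they satisfy \eqref{sub}.
Hence the smallest core set has $|T_0|\le5^d$.

{\sc Step 3 (Every substitute is accurate).} Let $x=u-\bar u$ satisfy \eqref{sub}. By
\eqref{ev1}, $\|V^\top Z^\top x\|^2\le2\lambda+9d$. Now $f=Za-Wa$ and $a=VV^\top a$. With
\eqref{ev2} this gives
\[
|\ip{x}{f}|\le\sqrt{h(2\lambda+9d)}+C\sqrt{hH}\le C(h\lambda+\sigma^2d)^{1/2}.
\]

{\sc Step 4 (Selection).} The set $T_0$ is independent of $y''$. With conditional probability
at least $1-e^{-t'}$, for all $u\in T$,
\[
|\ip{\bar u}{y''-f}|\le2\max_{u_0\in T_0}|\ip{u_0}{y''-f}|\le C\sigma\sqrt{d+t'}.
\]
Together with Step 3, this shows that $|\wh r(u,z)-\ip{u}{f-z}|\le\delta$ for all $u\in T$ and
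all $z$, where $\delta=C\{\sigma^2(d+t')+h\lambda\}^{1/2}$. Put $D_j=\|f_j-f\|$. Then
\begin{equation}\label{ident}
\ip{u_{jk}}{2f-f_j-f_k}=c_{jk}(D_j-D_k),\qquad c_{jk}=\frac{D_j+D_k}{\|f_j-f_k\|}\ge1 .
\end{equation}
Lemma \ref{lem2} with $\delta_0=2\delta$ and $\kappa_0=0$ completes the proof. \qed

\section{PROOFS OF THE THEOREMS}

\subsection{Proof of Theorem \ref{thm1}}

We may assume $d\le\min(N,q)$. Keep the notation of \eqref{white}, and put
\[
\gamma=\eta/7,\qquad v=(1+\eta)h,\qquad \Gamma=\sigma^2d+hK\log(2/\eta)+hd\log N .
\]
By Remark 2, form whitened copies $Z_0=M+W_0$ and $Z_1=M+W_1$ with shares $\gamma/4$ and
$1/(1+\gamma)$. Form two more copies, each with share $\gamma/8$, for the selector. These
shares sum to at most one.

{\sc Step 1 (Random weights).} Let $\omega=2N\sqrt{q/\gamma}$ and
\[
\mK=\big\{w\in\mR^q:\|w\|\le(1+\gamma)\sqrt h,\ \|Z_0(w-b)\|\le4\sigma\omega\big\}.
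\]
Call $w$ \emph{good} if $\|w-a\|\le\gamma\sqrt h$ and $\|Mw-f\|\le\sqrt h/N$. Since
$\mathbb E\|W_0\|_F^2=4Nq/\gamma$, we have $\|W_0\|_{\rm op}\le\omega$ with probability at least
$1-1/N$. On this event, every $w$ with $\|w\|\le2\sqrt h$ satisfies
\[
\|Z_0(w-b)-M(w-a)\|=\|W_0(w-b)\|\le3\sigma\omega .
\]
So all good points lie in $\mK$, and every $w\in\mK$ has $\|M(w-a)\|\le7\sigma\omega$. Every
$w\in\mK$ also has $\|w-a\|\le3\sqrt h$. Put
$\delta=\gamma\sqrt h/(7N\sigma\omega)\le\gamma/3$. The affine map
\[
w\longmapsto a+\delta\,\Pi(w-a)+(\gamma/3)(I_q-\Pi)(w-a)
\]
sends $\mK$ into the set of good points, and its determinant is at least
$\delta^d(\gamma/3)^q$. Good points therefore fill at least this fraction of $\mK$.

Draw $w_1,\dots,w_J$ independently and uniformly from $\mK$, with
$J=\lceil N\delta^{-d}(3/\gamma)^q\rceil$. If $\mK$ has zero volume, take all $w_j=0$. Some
$w_j$ is good with probability at least $1-1/N-e^{-N}\ge1-2/N$. Put $t=1+\log N$. From
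$d\log q\le q+d\log N$ and $h\log(\sigma^2/h)\le\sigma^2$, we get
\begin{equation}\label{size}
h\{\log(J+1)+t+q\}\le C\Gamma .
\end{equation}

{\sc Step 2 (The list).} Let $z_j=Z_1w_j+\zeta_j$, where $\zeta_j$ is fresh Gaussian noise with
covariance $\{v-(1+\gamma)\|w_j\|^2\}I_N$. This is possible because $(1+\gamma)^3\le1+\eta$.
Given $Z_0$ and the weights, $z_j\sim\mN(Mw_j,vI_N)$. If $w_j$ is good, this law is within
$1/N$ of $\mN(f,vI_N)$ in total variation.

Let $y_1=Z_1b$ and $B=4\sigma^2N$. The list consists of $y_1$ and the projections of the fits
$\mA(z_j)$ on the ball with centre $y_1$ and radius $\sqrt B$. Let $D$ be the distance from $f$
to the list. Always $D\le\|y_1-f\|$. If $\|y_1-f\|^2\le B$, then $f$ is in the ball, and so
$D^2\le\min\{B,\|\mA(z_j)-f\|^2\}$ for every $j$. Using the first good index, we find
\[
\mathbb ED^2\le r_\mA(f,v)+\frac{3B}{N}
+\mathbb E\big(\|y_1-f\|^2;\ \|y_1-f\|^2>B\big)\le r_\mA(f,v)+20\sigma^2 .
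\]
For the last step, note that $\|y_1-f\|^2\le2\sigma^2\chi^2_N$, and that $x\le2(x-N)^2/N$ for
$x\ge2N$.

{\sc Step 3 (Selection).} Let $\wh f$ be the output of the selector on this list, and put
$U=\|\wh f-f\|-D$. Then $0\le U\le2\sqrt B$. The selector's copies are independent of the
list. Proposition \ref{prop1} and \eqref{size} give
\[
\mathbb P\big\{U^2>C(\Gamma+\sigma^2t')/\eta\big\}\le2e^{-t}+e^{-t'}\quad\text{for all }t'>0 .
\]
Integration yields $\mathbb EU^2\le C\Gamma/\eta+8Be^{-t}\le C\Gamma/\eta$. The theorem follows
from Minkowski's inequality. \qed

\subsection{Proof of Theorem \ref{thm2} and Corollary \ref{cor1}}

Let $\mH(\rho)$ be the logarithm of the largest number of points of $\mF$ that lie in one ball
of radius $4\rho$ and have pairwise distances above $\rho$. It is finite by a volume argument.

{\sc Step 1 (Upper bound).} Ignoring the auxiliary labels gives $\Raux\le R(\sigma^2)$. As $R$
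is nondecreasing, it remains to consider $v\in[h,\sigma^2]$ in \eqref{psi}. Put
$\rho^2=8\{R(v)+v\}$. In the single-task problem with variance $v$, Lemma \ref{lem3}(c) applies
with $I=8\rho^2/v$. It gives $\mH(\rho)+1\le C\rho^2/v$. By Lemma \ref{lem4},
\[
\Raux\le C\big(\rho^2+\sigma^2d+\rho\sqrt{h^2K/v}\big)\le C\big\{R(v)+h^2K/v+\sigma^2d\big\}.
\]

{\sc Step 2 (Two simple lower bounds).} There is an invertible $A$ with $Ae_1=e_1$ and
$A^\top\Sigma A=\operatorname{diag}(\sigma^2,1,\dots,1)$. Replacing $Y$ by $YA$ preserves $f$,
the rank, and $\mP^*$. We therefore assume that $\Sigma$ is this diagonal matrix.

First take $G=(f,\mu f,0,\dots,0)$, where $\sigma^{-2}+\mu^2=1/h$. The weight
$w=h(\sigma^{-2},\mu,0,\dots,0)^\top$ lies in $\mathbb W$ and has $\mP(w)=h$. The statistic
$Yw\sim\mN(f,hI_N)$ is sufficient for $f$. Hence, for any $d\ge1$ and $K\ge1$,
\begin{equation}\label{low1}
\Raux\ge R(h).
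\end{equation}

Next suppose that $\mF$ contains a ball of dimension $k\le d$ and radius $\rho$. Pass to a ball
of dimension $\min(k,d-1)\ge k/2$. It lies in a linear subspace of dimension at most $d$, with
orthonormal basis $U$. For $f$ in this ball take $G=(f,\mu U,0,\dots,0)$. Then
$\rank(G)\le d$, and $\mP^*\le\|f\|^2/\mu^2\le h$ for a large fixed $\mu$. The law of the
auxiliary labels does not depend on $f$. Assouad's lemma, applied to a cube inside the ball,
gives
\begin{equation}\label{low2}
\Raux\ge c\min(\rho^2,\sigma^2k).
\end{equation}

A star-shaped set contains a segment of length at least $\min\{\operatorname{diam}(\mF),\sigma\}/3$.
If $\operatorname{diam}(\mF)\le\sigma$, then \eqref{low2} gives
$\Psi\le\operatorname{diam}(\mF)^2\le C\Raux$, and we are done. Otherwise \eqref{low2} gives
$\Raux\ge c\sigma^2$, which we assume from now on.

{\sc Step 3 (Random loadings).} Put $\rho^2=8\Raux$. If $hK\le\rho^2$, then \eqref{low1} gives
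$\Psi\le R(h)+hK\le9\Raux$. So assume $hK>\rho^2$, and put
$v=\min(\sigma^2,h^2K/\rho^2)\ge h$.

Take points $x+\theta_j\in\mF$ with $\|\theta_j\|\le4\rho$ that attain $\mH(\rho)$. For a sign
vector $\varsigma\in\{\pm1\}^{K-1}$, let
\[
G_{j,\varsigma}=\big(x+\theta_j,\ \sqrt{2/h}\,x,\ \mu\theta_j\varsigma^\top\big),
\qquad \mu^2=\frac{2}{h(K-1)} .
\]
This matrix has rank at most two. The weight
$w=(0,\sqrt{h/2},\varsigma^\top/\{\mu(K-1)\})^\top$ lies in $\mathbb W$ and has $\mP(w)=h$.
Thus (C2) holds.

Let $P_j$ be the law of $Y$ when $\varsigma$ is uniform, and let $P_0$ be the law when
$\theta_j$ is replaced by zero. The columns are independent under both laws. Under $P_j$, each
of the last $K-1$ columns is an equal mixture of $\mN(\pm\mu\theta_j,I_N)$. Its likelihood
ratio against $\mN(0,I_N)$ has second moment $\cosh(\mu^2\|\theta_j\|^2)$. Its
Kullback--Leibler divergence is therefore at most
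$\log\cosh(\mu^2\|\theta_j\|^2)\le\mu^4\|\theta_j\|^4/2$. Consequently
\[
{\rm KL}(P_j\|P_0)\le\frac{\|\theta_j\|^2}{2\sigma^2}+\frac{2\|\theta_j\|^4}{h^2(K-1)}
\le\frac{C\rho^2}{v}.
\]
Lemma \ref{lem3}(c) and $\rho^2\ge c\sigma^2\ge cv$ give $\mH(\rho)+1\le C\rho^2/v$. Now apply
Lemma \ref{lem4} to a single task with variance $v$, that is, with $q=d=1$ and both variances
equal to $v$. It yields $R(v)\le C\rho^2$. If $v=\sigma^2$, then $\Psi\le R(v)$. Otherwise
$\Psi\le R(v)+h^2K/v=R(v)+\rho^2$. In both cases $\Psi\le C\Raux$. This proves Theorem
\ref{thm2}.

{\sc Step 4 (The corollary).} Apply Theorem \ref{thm1} to learners that are nearly minimax at
variance $(1+\eta)h$. By Lemma \ref{lem3}(a), $\limsup\Raux/R(h)\le1+\eta$ for every
$\eta\in(0,1]$. The matching lower bound is \eqref{low1}. \qed

\subsection{Proof of Theorem \ref{thm3} and Corollary \ref{cor2}}

Put $D_j=\|f_j-f\|_P$ and $D=\min_jD_j$.

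{\sc Step 1 (Three events).} For small $\kappa$, each of the following holds with probability
at least $1-Ce^{-t}$.

(i) Whenever $z$ and $z'$ are each a difference of two of $f,f_1,\dots,f_J$, both
$\ip{z}{z'}_\I$ and $\ip{z}{z'}_\II$ are within $C\kappa\|z\|_P\|z'\|_P$ of $\ip{z}{z'}_P$.
Indeed, (C4) makes $zz'$ sub-exponential, so Bernstein's inequality and a union bound apply.
In particular, the three norms of each such difference agree within a factor of two.

(ii) For all $w$, we have $\frac34\mP(w)^{1/2}\le\|w^\top\varepsilon\|_\I\le2\mP(w)^{1/2}$. The
$n\times q$ matrix with rows $\Sigma^{-1/2}\varepsilon_i$ has independent, isotropic,
sub-Gaussian rows. Its singular values are therefore within $C(\sqrt q+\sqrt t)$ of $\sqrt n$
\citep[Theorem 4.6.1]{vershynin}.

(iii) For all $j,k,w$ and all $z$ in the span of $g_0,\dots,g_K,f_j,f_k$,
\[
|\ip{z}{w^\top\varepsilon}_\I|\le C_1\kappa\|z\|_\I\,\mP(w)^{1/2}.
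\]
To see this, condition on the covariates. For fixed $z$ and $w$ with $\|z\|_\I=\mP(w)=1$, the
inner product is sub-Gaussian with variance proxy $C/n$, by (C3). Take a union bound over
$1/4$-nets of the two spheres and over $(j,k)$. There are at most $9^{2q+2}J^2$ terms.

{\sc Step 2 (The core set is small).} Apply (ii) and (iii) with $z=w^\top g-f_j$. For all $w$
and $j$,
\[
\|w^\top Y-f_j\|_\I^2\ge\|z\|_\I^2-2C_1\kappa\|z\|_\I\mP(w)^{1/2}+\tfrac9{16}\mP(w)
\ge\tfrac14\mP(w).
\]
By (iii), every $x\in3\aco(T)$ satisfies
\begin{equation}\label{noise}
|\ip{x}{w^\top\varepsilon}_\I|\le3C_1\kappa\,\mP(w)^{1/2}.
\end{equation}
The vectors $\ip{u}{g}_\I\in\mR^q$ with $u\in T$ lie in a subspace of dimension at most $d$.
Lemma \ref{lem1} gives a subset of $T$ of size at most $5^d$, and substitutes with
$\ip{u-\bar u}{g}_\I=0$. By the last two displays they satisfy \eqref{sub2} with $C_0=6C_1$.
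Hence $|T_0|\le5^d$.

{\sc Step 3 (Selection).} Let $x=u-\bar u$ for the chosen substitutes. Use \eqref{sub2} and
\eqref{noise} at $w=w^*$, where $w^\top Y=f+w^\top\varepsilon$. With (i) and (ii) they give
$|\ip{x}{f}_\I|\le C\kappa(D+\sqrt{\mP^*})$. Next,
\[
\wh r(u,f_j)=\ip{\bar u}{\varepsilon^{(0)}}_\II
+\big\{\ip{\bar u}{f-f_j}_\II+\ip{x}{f-f_j}_\I\big\}-\ip{x}{f}_\I .
\]
By (i), the term in braces is within $C\kappa D_j$ of $\ip{u}{f-f_j}_P$. Condition on the first
group and on all covariates. A union bound over $T_0$ shows that the first term is at most
$C\sigma\{(d+t)/n\}^{1/2}$ in absolute value for all $u$, with probability at least
$1-e^{-t}$. As in \eqref{ident}, we conclude that
\[
|S_{jk}-c_{jk}(D_j-D_k)|\le C\Delta+C\kappa(D_j+D_k),\qquad
c_{jk}=\frac{D_j+D_k}{\|f_j-f_k\|_\I}\ge\frac12 .
\]
If the denominator vanishes, then $D_j=D_k$ by (i), and the inequality holds with $c_{jk}=1$.
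Lemma \ref{lem2} now proves Theorem \ref{thm3}.

{\sc Step 4 (The corollary).} Consider the ball with centre $Y_{\rm tr}e_1$ and radius
$N\bar\sigma$ in the column space of $Y_{\rm tr}$. It has a $\nu/N$-net $z_1,\dots,z_J$ with
$J\le(3N^2\bar\sigma/\nu)^q$. Apply the selector to $f_j=\mA(X_{\rm tr},z_j+\nu\xi)$. The
optimality of $w^*$ gives $\mP(w^*-e_1)=\sigma^2-\mP^*$. Hence
$\mathbb E\|Y_{\rm tr}(w^*-e_1)\|^2\le N\sigma^2$, and $Y_{\rm tr}w^*$ is in the ball with
probability at least $1-1/N$. In that case, let $z_j$ be the nearest net point. Given the
training data, $z_j+\nu\xi$ and $Y_{\rm tr}w^*+\nu\xi$ are within $1/N$ in total variation.
Thus $\mathbb P(D>x)\le\mathbb P(\|\wh f_{\rm or}-f\|_P>x)+2/N$ for every $x\ge0$. It remains
to apply Theorem \ref{thm3} conditionally on the list. \qed

\section{SOME USEFUL LEMMAS}

The first lemma is a standard fact of convex geometry; see \citet{barvinok} for sharper forms.

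\begin{lemma}\label{lem1}
Every finite set $A\subset\mR^d$ has a subset $A_0$ with $|A_0|\le5^d$ and
$A\subset2\aco(A_0)$.
\end{lemma}

\begin{proof}
We may assume that $A$ spans the space, so that $|z|_A=\max_{x\in A}|\ip{x}{z}|$ is a norm. Its
unit sphere has a $1/2$-net of size at most $5^d$. For each net point, put one maximizing $x$
into $A_0$. Then $\max_{x\in A_0}|\ip{x}{z}|\ge|z|_A/2$ for all $z$. This inequality between
support functions gives the inclusion.
\end{proof}

\begin{lemma}\label{lem2}
Let $D_j\ge0$, $c_{jk}\ge1/2$, and $0\le\kappa_0\le1/4$. Suppose that
$|S_{jk}-c_{jk}(D_j-D_k)|\le\delta_0+\kappa_0(D_j+D_k)$ for all $j,k$. Then the index in
\eqref{tour} satisfies $D_{\wh\jmath}\le(1+16\kappa_0)\min_jD_j+8\delta_0$.
\end{lemma}

\begin{proof}
Let $D_i=D$ be the minimum, and put $\delta_1=\delta_0+2\kappa_0D$. For every $k$,
\[
S_{ik}\le\delta_1-(D_k-D)/4\le\delta_1,\qquad S_{ki}\ge(D_k-D)/4-\delta_1 .
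\]
Since $S_{\wh\jmath\,i}\le\max_kS_{ik}$, it follows that $D_{\wh\jmath}-D\le8\delta_1$.
\end{proof}

\begin{lemma}\label{lem3}
Let $\mF$ be star-shaped.
\begin{itemize}
\item[(a)] The function $R$ is nondecreasing, and $R(\alpha v)\le\alpha R(v)$ for $\alpha\ge1$.
\item[(b)] The function $\mH$ is nonincreasing.
\item[(c)] Let points attaining $\mH(\rho)$ index laws $P_j$, with
${\rm KL}(P_j\|P_0)\le I$ for a common $P_0$. If the minimax squared error for estimating
these points is at most $\rho^2/8$, then $\mH(\rho)\le2I+2$.
\end{itemize}
\end{lemma}

\begin{proof}
By translation, assume that $\mF$ is star-shaped about the origin. For (a), monotonicity
follows by adding noise. Dividing an observation with variance $\alpha v$ by $\sqrt\alpha$
gives one with variance $v$ and mean in $\mF$, which proves the second claim. For (b), shrink
the points and their ball towards the origin. For (c), Markov's inequality shows that the
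smallest average error probability for recovering $j$ is at most $1/2$. Fano's inequality then
gives $\mH(\rho)/2\le I+\log2$.
\end{proof}

\begin{lemma}\label{lem4}
Assume (C1), with any $q\ge1$ and $d\ge1$. Let $\mF$ be star-shaped, let $\rho>0$, and put
$\bar H=\mH(\rho)+1$. Then
$\Raux\le C\{\rho^2+\sigma^2d+h(\bar H+\sqrt{q\bar H})\}$.
\end{lemma}

\begin{proof}
Put $S=\sigma^2d+h(\bar H+\sqrt{q\bar H})$. Enlarging $\rho$ does not increase $S$, by Lemma
\ref{lem3}(b). It is therefore enough to prove $\Raux\le C\rho^2$ when $\rho^2\ge C_2S$, for a
large constant $C_2$.

Let $\rho_k=2^k\rho$ and fix a large integer $m$. Start from the primary column of a copy with
share $2^{-m-1}$, rounded to the integer lattice, and call it $x_{m+1}$. The rounding only
ensures that countably many lists can occur. For $k=m,\dots,0$, let $\mathcal L_k$ be a maximal
set of points of $\mF$ within $4\rho_k$ of $x_{k+1}$ whose pairwise distances exceed $\rho_k$.
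Let $x_k$ be the output of the selector on $\mathcal L_k$, run with $t=2k+1$ on two fresh
copies of share $2^{-k-2}$. If $\mathcal L_k$ is empty, put $x_k=x_{k+1}$. The shares sum to
one, and the estimator is $x_0$.

Say that stage $k$ succeeds if $\|x_k-f\|\le2\rho_k$. Suppose that stage $k+1$ succeeds. Then
$f$ is within $4\rho_k$ of $x_{k+1}$, and hence within $\rho_k$ of $\mathcal L_k$. Also
$\log|\mathcal L_k|\le\mH(\rho)$. With $t'=2k+1$, the squared remainder in Proposition
\ref{prop1} is at most $C2^k(k+1)S\le\rho_k^2$. Therefore stage $k$ fails with conditional
probability at most $3e^{-2k-1}$.

Each stage $l$ moves the estimate by at most $4\rho_l$. If the first failure is at stage
$k\le m$, then $\|x_0-f\|\le4\rho_k+\sum_{l\le k}4\rho_l\le12\rho_k$. If the start fails, then
$U=\|x_{m+1}-f\|>4\rho_m$, and $\|x_0-f\|\le U+8\rho_m\le3U$. Altogether,
\[
\mathbb E\|x_0-f\|^2\le4\rho^2+C\rho^2\sum_{k\ge0}4^ke^{-2k}+\frac{9\,\mathbb EU^6}{(4\rho_m)^4}.
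\]
The series converges. As $m\to\infty$, the last term is $O(8^m/16^m)$ uniformly in $G$. This
completes the proof.
\end{proof}

\end{document}
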